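# EXACT SCENARIO COMPLEXITY OF CERTIFIED DESIGN REUSE IN ROBUST TENSOR SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stored tensor sampling design can be certified as stationary for a new robust task while remaining far from optimal. We ask what a global guarantee costs, in time and in stored designs, as the number $J$ of sensing scenarios grows. We consider normalized factors of latent dimension at most $K$, with sampling floors of order at least $\log^2J$ and bounded coupling. With one mode, a constant factor is attainable in polynomial time. With two modes, factor $O(K^\alpha)$ is attainable in time $\lceil1/\alpha\rceil^J$ times a polynomial. For every $0<\alpha<1$, this base is optimal under the Strong Exponential Time Hypothesis. Under the nondeterministic version of that hypothesis, it remains optimal for a verifier that receives an arbitrary stored record. The number of row sets that must be stored is, unconditionally, the size of the middle layer of the grid $[\lceil1/\alpha\rceil]^J$. Under the Exponential Time Hypothesis, constant factors are attainable in polynomial time up to $J=O(\log n/\log\log n)$ and no further, where $n$ is the input length.

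## 1 INTRODUCTION

Kronecker sampling selects rows from each factor of a multilinear model and scores the selection by a product of frame potentials (Ortiz-Jimenez et al., 2019). Anonymous (2027) introduced a sequential robust version in which one design must serve $J$ sensing scenarios. Their method, VPM-RFW, returns a stored design when a transfer bound proves that its Frank-Wolfe (FW) gap is small for the current task.

That certificate is local. Example 1 below gives a binary design with FW gap zero whose objective is at least $K/16$ times the optimum. This raises a question about any method of this kind. How much must it store, and how much must it compute, to certify that a design is close to the best one?

The answer depends on the interaction between modes and scenarios. With one scenario and a fixed allocation, the modes can be optimized separately. With one mode, all scenarios fit into one convex relaxation. With several of each, a design may compensate for a poor score in one mode by a good score in another, and it can make this choice differently in every scenario. We show that these choices essentially have to be enumerated.

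The results are as follows.

1. **A global guarantee.** We give an algorithm with a multiplicative guarantee for the discrete robust objective. It covers the shared budget and the design-dependent scenario weights, and it needs no strong regularity or trajectory condition.
2. **The exact cost of computation and certification.** For two modes and factor $O(K^\alpha)$, the optimal base of the exponential dependence on $J$ is $\lceil1/\alpha\rceil$, under standard complexity hypotheses. Stored records do not reduce it.
3. **The exact memory size.** We determine how many row sets must be kept for one mode when the other mode changes between tasks. This result uses no complexity hypothesis.
4. **Two scenario thresholds.** The best polynomial-time factor changes abruptly at $J\asymp\log n/\log\log n$ and again at $J\asymp\log n$.

## 2 RELATED WORK

Guarantees for frame potential sampling concern one sensing scenario. Ranieri et al. (2014) obtain a factor that depends on the potential of the full matrix. For tensors, Ortiz-Jimenez et al. (2019) and Li et al. (2026b) approximate the *decrease* in potential from the full design, the latter with a factor approaching $1-1/e$. A guarantee on the decrease does not give a constant factor for the potential that remains. Li et al. (2026a) develop fast sampling from the multilinear extension. For the robust model, Anonymous (2027) proves conditional stationarity and an additive rounding bound. We know of no earlier multiplicative guarantee or matching lower bound for that model.

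Convex relaxation followed by randomized rounding is established for nonlinear scheduling (Azar & Epstein, 2005) and minimum-similarity selection (Ordozgoiti et al., 2022). For linear costs, min-max selection has an $O(\log J/\log\log J)$ approximation (Doerr, 2013). Our rounding lemma follows this approach, using tools of Srinivasan (2001), Boucheron et al. (2000), and Ahle (2022). The geometric grid in our algorithm is the approximate Pareto construction of Papadimitriou & Yannakakis (2000). Mittal & Schulz (2013) apply such constructions to combinations of a fixed number of objectives. Our main contribution is the matching lower bound, including the base of the exponential. Its encoding of groups of Boolean variables by short words follows Lokshtanov et al. (2018).

Srinivas & Blum (2024) compete with several warm starts when solver cost is a distance between solutions. Pan et al. (2026) relate memory size to local refinement in parametric optimization. The memory studied here consists of discrete row sets, and successive tasks need not be close.

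## 3 ROBUST TENSOR SAMPLING

### 3.1 Sampling model

A task has $R$ modes and $J$ scenarios, and $R$ is fixed throughout. In mode $r$ and scenario $j$, the candidate rows are rational unit vectors $u^{(r)}_{j,i}\in\mathbb R^{K_r}$, $i\in[N_r]$. We write $K=\max_rK_r$. The input length, with all factor matrices written out, is $n$.

A design $I=(I_1,\dots,I_R)$ satisfies $|I_r|\ge\ell_r^{\min}\ge K_r$ and $\sum_r|I_r|=L$. Its scores are

$$F_j^{(r)}(I_r)=\sum_{i,k\in I_r}\langle u^{(r)}_{j,i},u^{(r)}_{j,k}\rangle^2,\qquad F_j(I)=\prod_{r=1}^RF_j^{(r)}(I_r).$$

We identify designs with their indicator vectors and write $F=(F_1,\dots,F_J)$.

### 3.2 Convex relaxation

Fix a mode and a feasible size $\ell$, and suppress the mode index. On $X_\ell=\{x\in[0,1]^{N_r}:\sum_ix_i=\ell\}$, define

$$Q_j(x)=\Big\|\sum_ix_iu_{j,i}u_{j,i}^\top\Big\|_F^2 .$$

This function is convex and agrees with the mode score at binary points. The matrix inside the norm is positive semidefinite with trace $\ell$. Hence

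$$\max\{\ell,\ell^2/K\}\le\ell^2/K_r\le Q_j(x)\le\ell^2.\tag{1}$$

### 3.3 Robust objective

Let $g(x,y)=Ay+Bx-b$, and let $\mathcal K$ be a polyhedral cone given by inequalities. The admissible scenario weights at a design $x$ form the set $Y(x)=\{y\in\Delta_J:g(x,y)\in\mathcal K\}$, where $\Delta_J$ is the probability simplex. A task is *uncoupled* if $B=0$ and $Y(x)=\Delta_J$.

The regularizer is $\psi(y)=\frac\mu2\|y-y^0\|^2$, with $\mu>0$ and $y^0\in\Delta_J$. It satisfies $0\le\psi\le\mu$ on the simplex. Put

$$H_x(f)=\max_{y\in Y(x)}\{\langle y,f\rangle+\mu-\psi(y)\},\qquad\Psi(I)=H_I(F(I)),\qquad\Psi^\star=\min_I\Psi(I).$$

Thus $\Psi$ is the objective of Anonymous (2027) plus the constant $\mu$, which makes it positive. A design has *factor* $\rho$ if $\Psi(I)\le\rho\Psi^\star$.

**Example 1 (A stationary design far from optimal).** Take an uncoupled task with $R=J=2$, $\mu=1$, and uniform $y^0$. Let $K\ge4$ be even, let both floors be $K$, and let $L=2K$. Each mode has two blocks $S$ and $T$ of $K$ rows.

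- In scenario 1, half the rows of $S$ equal $e_1$ and the others are $e_2,\dots,e_{K/2+1}$. Scenario 2 exchanges the halves.
- In mode $r$, all rows of $T$ equal $e_1$ in scenario $r$. They form an orthonormal basis in the other scenario.

At $(S,S)$, every mode score is $a=K^2/4+K/2$, so the maximizing weights are uniform. The multilinear extension of a mode score has partial derivatives $1+2\sum_{k\ne i}\langle u_i,u_k\rangle^2x_k$. Their sum over the two scenarios is $K$ on $S$ and at least $K+2$ on $T$. The gradient of the relaxed robust objective is $a/2$ times this sum, so the FW gap is zero. Nevertheless,

$$\frac{\Psi(S,S)}{\Psi(T,T)}=\frac{a^2+1}{K^3+1}\ge\frac K{16}.$$

## 4 ANTICHAIN MEMORY

### 4.1 Reuse tests and stored sets

A *$\rho$-test* is a deterministic procedure that receives a task, a design, and an arbitrary record. It accepts only designs of factor $\rho$, and for every task it accepts at least one pair of design and record. Its running time is bounded in terms of the task. The cost of producing the record is not charged, so the record may contain the results of unlimited earlier computation.

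To measure storage, fix the first-mode factors, a size $\ell$, and the bound $K$. A *continuation* is an uncoupled two-mode task with these first-mode factors and latent dimensions at most $K$, whose budget forces $|I_1|=\ell$. A family of $\ell$-sets is a *$\rho$-memory* if, for every continuation, some member is the first component of a design of factor $\rho$.

### 4.2 Score levels

Fix an integer $q\ge1$. For a mode and a size $\ell$, set $\tau_i=\ell^2K^{i/q-1}$ for $0\le i\le q$. A level vector $t\in[q]^J$ defines the convex system

$$x\in X_\ell,\qquad Q_j(x)\le\tau_{t_j}\quad(j\in[J]).\tag{2}$$

We use a polynomial-time solver that accepts whenever (2) is feasible. On acceptance, it returns a rational $x\in X_\ell$ with $Q_j(x)\le1.005\,\tau_{t_j}$ for all $j$. The ellipsoid method provides such a solver (Grötschel et al., 1988).

The operation $\mathrm{Round}(x)$ repeats the sampling procedure of Lemma 2 until it obtains an $\ell$-set whose mode scores are all at most $15.85\,Q_j(x)$.

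### 4.3 Algorithm

**Algorithm 1** Sampling from an antichain memory.

1. For each mode $r<R$ and each feasible size $\ell$, test (2) for every $t\in[q]^J$.
2. For each coordinatewise minimal accepted $t$, round the returned point and store the set.
3. Fix any reference design $x^\circ$.
4. Consider each tuple of stored sets $(I_1,\dots,I_{R-1})$ that leaves a feasible size $\ell$ for mode $R$.
   - Put $c_j=\prod_{r<R}F_j^{(r)}(I_r)$.
   - Minimize the convex function $H_{x^\circ}\big((c_jQ^{(R)}_j(x))_j\big)$ over $X_\ell$ within factor $1.005$.
   - Round the result to complete the design.
5. Return a completed design with the smallest value of $H_{x^\circ}(F(I))$.

For given $K$, $q$, and $\ell$, the sets stored for a mode depend only on its own factors. They remain valid when the other modes, the nominal weights, the regularizer, or the coupling change.

## 5 THEORETICAL ANALYSIS

### 5.1 Global guarantee

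**Assumption 1.** *For some norm and some $\sigma>0$, the set $g(x,\Delta_J)-\mathcal K$ contains the ball of radius $\sigma$ about the origin for every design $x$.*

This is the uniform Robinson condition of Anonymous (2027). In the same norm, define the coupling strength $\kappa=\max_{x,x'}\|B(x-x')\|/\sigma$. Uncoupled tasks have $\kappa=0$. For the caps in that paper's hyperspectral example, the maximum norm gives $\kappa\le\eta_c/(u_0-1/J)$, which is $0.8$ at its KSC settings.

**Assumption 2.** *Every sampling floor is at least $\lceil\ln(2J)\rceil^2$.*

For five scenarios, this requires nine rows per mode. All tasks below, including those in the lower bounds, satisfy both assumptions.

**Lemma 1.** *Let $x,x'$ be designs, let $c\ge1$, and let $0\le f'\le cf$. Then*

$$H_x(f')\le cH_x(f),\qquad H_{x'}(f)\le(1+\kappa)H_x(f).$$

**Lemma 2.** *Given a rational $x\in X_\ell$, one can sample in expected polynomial time an $\ell$-set that, with probability at least $1/2$, has mode score at most $15.85\,Q_j(x)$ in every scenario $j$.*

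**Theorem 1.** *Algorithm 1 runs in expected time $q^{(R-1)J}n^{O(1)}$. Its output always has factor*

$$16^R(1+\kappa)^2K^{(R-1)/q}.$$

*There is also a test with this factor and this time bound.*

For $R=1$ and bounded $\kappa$, this is a constant factor in polynomial time. For $R=2$ and $q=\lceil1/\alpha\rceil$, it is factor $O(K^\alpha)$ in time $\lceil1/\alpha\rceil^Jn^{O(1)}$.

Exact normalization is not essential. If the squared row norms lie in $[1,\Gamma]$, normalizing them changes each score by a factor of at most $\Gamma^{2R}$. The guarantee then holds with that additional factor.

### 5.2 Optimality of time, certification, and memory

For formulas with $\nu$ variables, we use the following hypotheses (Impagliazzo & Paturi, 2001; Carmosino et al., 2016). The first two are taken for bounded-error randomized algorithms.

- **ETH:** For some $\gamma>0$, 3-SAT cannot be solved in time $O(2^{\gamma\nu})$.
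- **SETH:** For every $\gamma>0$, there is a $k$ for which $k$-SAT cannot be solved in time $O(2^{(1-\gamma)\nu})$.
- **NSETH:** For every $\gamma>0$, there is a $k$ for which unsatisfiable $k$-CNF formulas cannot be recognized in nondeterministic time $O(2^{(1-\gamma)\nu})$.

**Theorem 2.** *Fix $0<\alpha<1$ and $C\ge1$. Let $q=\lceil1/\alpha\rceil$ and $0<\delta\le q-1$. Consider uncoupled two-mode tasks.*

1. *Under SETH, no algorithm attains factor $CK^\alpha$ in time $(q-\delta)^Jn^{O(1)}$.*
2. *Under NSETH, no $CK^\alpha$-test runs in time $(q-\delta)^Jn^{O(1)}$.*
3. *Attaining factor $CK^\alpha$ is NP-hard. A polynomial-time $CK^\alpha$-test would imply $\mathrm{NP}=\mathrm{coNP}$.*

The optimal base is therefore a step function of $\alpha$. Factor $O(K)$ takes polynomial time. Factors $O(K^{0.99})$ and $O(K^{1/2})$ both have base 2, and factor $O(K^{0.49})$ has base 3.

Let $w(q,J)$ be the number of vectors in $\{0,\dots,q-1\}^J$ with coordinate sum $\lfloor J(q-1)/2\rfloor$. By de Bruijn et al. (1951), this is the maximum size of an antichain in that grid. Each layer of constant sum is an antichain, so

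$$w(q,J)\ge\frac{q^J}{J(q-1)+1}.\tag{3}$$

**Theorem 3.** *Fix $J$, $0<\alpha<1$, and $C\ge1$, and let $q=\lceil1/\alpha\rceil$. Every choice of first-mode factors and size has a $K^\alpha$-memory with at most $w(q,J)$ sets. For arbitrarily large $K$, there is a choice for which every $CK^\alpha$-memory has at least $w(q,J)$ sets.*

With five scenarios, the exact worst-case memory sizes for factors $K^{1/2}$, $K^{1/3}$, and $K^{1/4}$ are 10, 51, and 155.

### 5.3 Scenario thresholds

**Theorem 4.** *Consider two-mode tasks with bounded $\kappa$ and at most $J(n)$ scenarios. The statements in Table 1 hold for every fixed $0<\varepsilon<1$.*

Table 1: Factors in expected polynomial time.

| Scenario bound $J(n)$ | Attainable | Impossible under ETH |
|---|---|---|
| $O(\log n/\log\log n)$ | $O(1)$ | – |
| $\omega(\log n/\log\log n)$ and $O(\log n)$ | $O(K^\varepsilon)$ | $2^{(\log n)^{1-\varepsilon}}$ |
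| $\omega(\log n)$ | $O(K)$ | $O(K^{1-\varepsilon})$ |

*The first two rows also hold for every fixed $R\ge2$.*

The lower bounds use only the inequalities $\max_jF_j/J\le\Psi\le2\max_jF_j$. They therefore also apply to the plain maximum and the plain average of the scenario scores. When $\mu\le1$, they apply to any capped model in which uniform weights are always admissible.

## 6 DISCUSSION AND CONCLUSIONS

A global guarantee in robust tensor sampling requires deciding how each scenario's score is divided between the modes. For two modes, the same grid of score levels determines the running time, the verification time, and the memory size. A reuse rule that runs in polynomial time and accepts some design for every task cannot guarantee factor $O(K^{1-\varepsilon})$ unless $\mathrm{NP}=\mathrm{coNP}$. This holds whatever primal or dual information it stores.

We have not determined the exact base for three or more modes, and the constant $16^R$ is not optimized. The lower bounds concern worst-case factors with large latent dimension and do not predict performance on hyperspectral data. The guarantees concern frame potential and do not bound reconstruction error. No experiments are reported, and all proofs are in the appendices.

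## A COUPLING, ROUNDING, AND THE UPPER BOUND

### A.1 Proof of Lemma 1

The first inequality follows from $y\ge0$ and $\mu-\psi(y)\ge0$.

For the second, $\kappa=0$ gives $Y(x)=Y(x')$. Otherwise, put $v=B(x'-x)/\kappa$. Since $\|v\|\le\sigma$, there is $y_v\in\Delta_J$ with $g(x,y_v)-v\in\mathcal K$. Given $y'\in Y(x')$, set $y=(y'+\kappa y_v)/(1+\kappa)$. Then

$$(1+\kappa)g(x,y)=g(x',y')+\kappa\big(g(x,y_v)-v\big)\in\mathcal K,$$

so $y\in Y(x)$. The payoff $\langle\cdot,f\rangle+\mu-\psi$ is concave and nonnegative on $\Delta_J$. Its value at $y$ is therefore at least $1/(1+\kappa)$ times its value at $y'$. Maximizing over $y'$ proves the claim. □

### A.2 Proof of Lemma 2

We use two published results.

*Dependent rounding* (Srinivasan, 2001). For $x\in X_\ell$, one can efficiently sample an $\ell$-set $I$ such that $\Pr(T\subseteq I)\le\prod_{i\in T}x_i$ for every set $T$.

*Self-bounding inequality* (Boucheron et al., 2000). Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be a function of all but the $i$th variable. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then

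$$\mathbb Ee^{\lambda Z}\le\exp\big((e^\lambda-1)\mathbb EZ\big)\qquad(\lambda\ge0).$$

Fix a scenario and write $a_i=u_{j,i}u_{j,i}^\top$. These matrices have unit Frobenius norm and nonnegative pairwise inner products. Let $\xi_i$ be independent Bernoulli variables with means $x_i$, and put

$$S=\sum_i\xi_ia_i,\qquad Z=\|S\|_F,\qquad Z_i=\|S-\xi_ia_i\|_F.$$

Nonnegativity of the inner products and the triangle inequality give $0\le Z-Z_i\le1$. When $Z>0$,

$$Z_i\ge\langle S-\xi_ia_i,S/Z\rangle=Z-\xi_i\langle a_i,S/Z\rangle .$$

Summing gives $\sum_i(Z-Z_i)\le Z$, which also holds when $Z=0$. By (1),

$$\mathbb EZ^2=Q_j(x)+\sum_ix_i(1-x_i)\le2Q_j(x).$$

Let $m_j=\sqrt{2Q_j(x)}$ and $p=2\lceil\ln(2J)\rceil$. Following Ahle (2022), take $\lambda=\ln(1+p/m_j)$, so that $\mathbb Ee^{\lambda Z}\le e^p$. The inequalities $z^p\le(p/(e\lambda))^pe^{\lambda z}$ and $\ln(1+z)\ge2z/(2+z)$, valid for $z\ge0$, yield

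$$\mathbb EZ^p\le(p/\lambda)^p\le(m_j+p/2)^p.$$

Assumption 2 and (1) give $p/2\le\sqrt\ell\le\sqrt{Q_j(x)}$.

Now sample $I$ by dependent rounding. The $(p/2)$th power of its mode score is a polynomial with nonnegative coefficients in the selection indicators. The expectation of each monomial is at most its expectation under independent sampling. Hence

$$\mathbb E\,F_j^{(r)}(I)^{p/2}\le\mathbb EZ^p\le\big((1+\sqrt2)^2Q_j(x)\big)^{p/2}.$$

By Markov's inequality, the score exceeds $e(1+\sqrt2)^2Q_j(x)$ with probability at most $e^{-p/2}\le1/(2J)$. Since $e(1+\sqrt2)^2<15.85$, a union bound completes the proof. □

### A.3 Proof of Theorem 1

Let $I^\star$ be optimal, and fix $r<R$ and $\ell=|I_r^\star|$. Let $t_j$ be the least index in $[q]$ with $F_j^{(r)}(I_r^\star)\le\tau_{t_j}$. By (1), this index exists and

$$\tau_{t_j}\le K^{1/q}F_j^{(r)}(I_r^\star).\tag{4}$$

The vector $t$ is accepted, so some minimal accepted vector lies below it. The set $I_r$ stored for that vector satisfies

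$$F_j^{(r)}(I_r)\le15.85\cdot1.005\,\tau_{t_j}\le16K^{1/q}F_j^{(r)}(I_r^\star)\qquad(j\in[J]).$$

Step 4 considers the tuple of these sets, and $I_R^\star$ is feasible for its convex program. By the first inequality of Lemma 1, the completed design $I$ satisfies

$$H_{x^\circ}(F(I))\le16\,(16K^{1/q})^{R-1}H_{x^\circ}(F(I^\star)).$$

The returned design satisfies the same bound. Applying the second inequality of Lemma 1 on each side gives the stated factor.

For each mode and size, the minimal accepted vectors can be found in $q^Jn^{O(1)}$ time. Scan the grid lexicographically and propagate, from immediate predecessors, whether an accepted vector lies below the current one. Step 4 considers at most $q^{(R-1)J}n^{O(1)}$ tuples. Its objective is at least 1, and values and subgradients are obtained by convex quadratic programming. The required relative accuracy therefore takes polynomial time. Each rounding needs at most two trials in expectation.

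For the test, let the record list the outcomes of all roundings. The test reruns the deterministic steps and checks the size and score bounds of every recorded set. It accepts a proposed design if that design's value of $\Psi$ is no larger than the output's. The factor proved above uses only the checked bounds. □

## B FROM FORMULAS TO SAMPLING TASKS

### B.1 Realizing score levels by unit rows

Fix integers $h\ge1$ and $\theta\ge2$, and let $K=\theta^h$. An *item* is a vector $z\in\{0,\dots,h\}^J$. It contributes $K$ candidate rows, indexed by $0\le i<K$. In scenario $j$, row $i$ is the standard basis vector of $\mathbb R^K$ with index

$$1+(i\bmod\theta^{h-z_j}).$$

The item uses $\theta^{h-z_j}$ directions, each $\theta^{z_j}$ times. Its full set of rows therefore has score $K\theta^{z_j}$.

Call an item *heavy* for a row set if the set contains at least $K/M$ of its rows, where $M$ is an upper bound on the number of items. All terms of a mode score are nonnegative. By Cauchy-Schwarz, a heavy item $z$ forces the score in scenario $j$ to be at least

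$$\frac{(K/M)^2}{\theta^{h-z_j}}=\frac{K\theta^{z_j}}{M^2}.\tag{5}$$

For a multiset $\mathcal Z$ of items, let $N_{\mathcal Z}(t)$ count the items with $z\le t$, with multiplicity.

**Lemma 3.** *Let a mode consist of the rows of $\mathcal Z$, and let $b$ be an integer with $1\le b\le|\mathcal Z|\le M$.*

1. *If $N_{\mathcal Z}(t)\ge b$, some set of $bK$ rows has score at most $M^2K\theta^{t_j}$ in every scenario $j$.*
2. *For every set of $bK$ rows, there is $t\in\{0,\dots,h\}^J$ with $N_{\mathcal Z}(t)\ge b$ such that the score is at least $K\theta^{t_j}/M^2$ in every scenario $j$.*

*Proof.* For the first claim, take all rows of $b$ items below $t$. The triangle inequality for the Frobenius norm bounds the score by $b^2K\theta^{t_j}$.

For the second, at least $b$ items are heavy. Otherwise the set would have fewer than $(b-1)K+M(K/M)=bK$ rows. Let $t$ be the coordinatewise maximum of the heavy items, and apply (5) in each scenario. □

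### B.2 Encoding a formula

Let $\varphi$ be a $k$-CNF formula with $\nu$ variables and $m\ge1$ distinct nonempty clauses. Fix $d\ge2$, put $s=\lfloor dh/2\rfloor$, and define the set of words

$$\mathcal A=\{z\in\{0,\dots,h\}^d:|z|=s\},$$

where $|\cdot|$ denotes the coordinate sum of a vector. Let $\beta=\lfloor\log_2w(h+1,d)\rfloor\ge1$.

Divide the variables into $G=\lceil\nu/\beta\rceil$ groups of size at most $\beta$. We may assume that $G\ge2$. For each group, fix a surjection from $\mathcal A$ onto its truth assignments. Give each group $d$ scenarios, so that $J=Gd$. For $t\in\{0,\dots,h\}^J$, write $t^a$ for the block belonging to group $a$.

The multiset $\mathcal Z_1$ contains two kinds of items.

- **Clause items.** Take a clause and choose a word for each group that it meets, so that the decoded assignments satisfy the clause. The item has these words in their blocks and zeros elsewhere. Include one item for every clause and every such choice. Let $W-1$ be their total number.
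- **Balance items.** For every unordered pair of scenarios $j,j'$ from different groups and all $c,c'\in[h]$, include $W$ copies of $ce_j+c'e_{j'}$.

The multiset $\mathcal Z_2$ contains $ce_j$ once for each $j\in[J]$ and $c\in[h]$. If $N_{\rm cl}(t)$ counts the clause items below $t$, then

$$N_{\mathcal Z_1}(t)=W\sum_{a<a'}|t^a|\,|t^{a'}|+N_{\rm cl}(t),\qquad N_{\mathcal Z_2}(t)=|t|.\tag{6}$$

Set

$$b_1=W\binom G2s^2+m,\qquad b_2=Jh-Gs.$$

Every clause has an item, and $0<s<dh$. Hence $1\le b_r\le|\mathcal Z_r|$ for both modes.

**Lemma 4.** *The formula is satisfiable if and only if there are $t,t'\in\{0,\dots,h\}^J$ with*

$$t+t'\le h\mathbf 1,\qquad N_{\mathcal Z_1}(t)\ge b_1,\qquad N_{\mathcal Z_2}(t')\ge b_2.$$

*Proof.* Given a satisfying assignment, let the blocks of $t$ be words encoding it, and let $t'=h\mathbf 1-t$. Both counts follow from (6).

Conversely, the first and third conditions give $|t|\le Jh-b_2=Gs$. Therefore

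$$\sum_{a<a'}|t^a|\,|t^{a'}|=\frac12\Big(|t|^2-\sum_a|t^a|^2\Big)\le\frac12\Big(1-\frac1G\Big)|t|^2\le\binom G2s^2.$$

Equality throughout requires $|t^a|=s$ for every $a$. If equality failed, the first term of $N_{\mathcal Z_1}(t)$ in (6) would be at most $W\binom G2s^2-W$. There are only $W-1$ clause items, so the count could not reach $b_1$.

Every block of $t$ is thus a word of $\mathcal A$. Two words are comparable only when they are equal. Each clause consequently contributes one item below $t$ if the decoded assignment satisfies it, and none otherwise. The condition $N_{\mathcal Z_1}(t)\ge b_1$ forces all $m$ clauses to be satisfied. □

### B.3 The resulting gap

Let $M=\max\{|\mathcal Z_1|,|\mathcal Z_2|\}$, so $M\ge J$. Note that $M$ does not depend on $\theta$. Choose $\theta\ge M^2$. Form an uncoupled two-mode task from the rows of $\mathcal Z_1$ and $\mathcal Z_2$, with floors $b_1K$ and $b_2K$, budget $(b_1+b_2)K$, $\mu=1$, and uniform $y^0$. Assumption 2 holds because $K\ge J^2$. The task is constructible in time polynomial in its length, and

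$$K\le n\le K^2M^{O(1)}.\tag{7}$$

**Proposition 1.** *If $\varphi$ is satisfiable, then $\Psi^\star\le2M^4K^3$. Otherwise, $\Psi^\star\ge\theta K^3/M^5$.*

*Proof.* Uniform weights are admissible and all scores are at least 1. Thus

$$\max_jF_j(I)/J\le\Psi(I)\le2\max_jF_j(I).\tag{8}$$

If $\varphi$ is satisfiable, apply the first part of Lemma 3 to the vectors from Lemma 4. Every scenario of the resulting design has score at most $M^4K^2\theta^h=M^4K^3$.

If $\varphi$ is unsatisfiable, take any design and obtain $t,t'$ from the second part of Lemma 3. By Lemma 4, some $j$ has $t_j+t_j'\ge h+1$. Its score is at least $\theta K^3/M^4$. Now use (8) and $J\le M$. □

The ratio between the two bounds is

$$\theta/(2M^9).\tag{9}$$

Suppose that a design has factor smaller than (9). Its value is then at least $\theta K^3/M^5$ exactly when $\varphi$ is unsatisfiable. An algorithm with such a factor therefore decides satisfiability. A test with such a factor recognizes unsatisfiability nondeterministically: guess a design and a record, run the test, and check this inequality.

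## C PROOFS OF THE OPTIMALITY RESULTS

### C.1 Proof of Theorem 2

Set $h=q-1$. Then $h\ge1$ and $\alpha h<1$. By (3),

$$\beta\ge d\log_2q-\log_2(dh+1)-1.$$

We can therefore fix $d\ge2$ and $0<\gamma<1$, depending only on $q$ and $\delta$, such that

$$d\log_2(q-\delta)\le(1-\gamma)\beta.$$

Fix any clause width $k$. There are at most $m(h+1)^{dk}$ clause items and at most $WJ^2h^2$ balance items, so $M=\nu^{O(1)}$. Choose $\theta=M^c$, with a constant integer $c\ge2$ large enough that $\theta^{1-\alpha h}>2CM^9$. The ratio (9) then exceeds $C\theta^{\alpha h}=CK^\alpha$. By (7), $n=\nu^{O(1)}$.

Since $J\le d\nu/\beta+d$,

$$(q-\delta)^Jn^{O(1)}\le2^{(1-\gamma)\nu}\nu^{O(1)}.$$

The constant $\gamma$ is independent of $k$. By Appendix B.3, an algorithm with this running time contradicts SETH, and a test with this running time contradicts NSETH. For $k=3$, the construction is a polynomial-time reduction, which proves the third claim. □

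### C.2 Proof of Theorem 3

Call $t\in[q]^J$ *attained* if some $\ell$-set has first-mode scores at most $\tau_{t_j}$ for all $j$. Store one such set for every minimal attained vector. These vectors form an antichain, so at most $w(q,J)$ sets are stored.

Take an optimal design of any continuation. By (4), its first component can be replaced by a stored set while increasing each score by a factor of at most $K^{1/q}\le K^\alpha$. Lemma 1 proves the upper bound.

For the lower bound, let $h=q-1$. Let $\mathcal Z$ be the middle layer of $\{0,\dots,h\}^J$, and put $M=w(q,J)$. Build the first mode from $\mathcal Z$ as in Appendix B.1, with $\ell=K=\theta^h$.

For each $z\in\mathcal Z$, define a continuation with $\mu=1$. Its second mode consists of the single item $h\mathbf 1-z$, all of whose rows must be selected. Selecting item $z$ in the first mode gives score $K^3$ in every scenario. Thus $\Psi^\star\le2K^3$.

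Any stored set has a heavy item $z'$. If $z\ne z'$, equality of their coordinate sums gives a $j$ with $z'_j\ge z_j+1$. By (5) and (8), using this set in continuation $z$ costs at least $\theta K^3/(JM^2)$. Its ratio to the optimum is at least $\theta/(2JM^2)$.

Since $\alpha h<1$, this ratio exceeds $CK^\alpha$ for all large $\theta$. Assumption 2 also holds for large $\theta$. Each stored set therefore serves at most one of the $w(q,J)$ continuations. □

### C.3 Proof of Theorem 4

*Upper bounds.* Apply Theorem 1. For the first row of Table 1, take $q=\max\{1,\lceil\log_2K\rceil\}$. Then $K^{1/q}\le2$, and $K\le n$ gives $q^{(R-1)J}=n^{O(1)}$. For the second row, take $q=\lceil(R-1)/\varepsilon\rceil$. For the third, take $q=1$.

*The first lower bound.* Suppose that $J(n)=\omega(\log n/\log\log n)$. Fix any $\gamma>0$, and apply Appendix B to 3-SAT with

$$d=2,\qquad h=\lceil\nu^{\varepsilon/2}\rceil,\qquad\theta=2^{\lceil\gamma\nu/h\rceil}.$$

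There are $h+1$ words. Hence $J=O(\nu/\log\nu)$ and $M=\nu^{O(1)}$. For large $\nu$, we have $\theta\ge M^2$, and (7) gives

$$\gamma\nu\le\log_2n\le3\gamma\nu.\tag{10}$$

Thus $J=O(\log n/\log\log n)$, and the task eventually has at most $J(n)$ scenarios. The binary logarithm of (9) is $\Omega(\nu^{1-\varepsilon/2})$, which eventually exceeds $(\log n)^{1-\varepsilon}$.

A polynomial-time algorithm with the stated factor would therefore solve 3-SAT in time $2^{O(\gamma\nu)}$, with an implied constant independent of $\gamma$. Since $\gamma$ is arbitrary, this contradicts ETH.

*The second lower bound.* Suppose that $J(n)=\omega(\log n)$. Take $d=2$, $h=1$, and $K=\theta=2^{\lceil\gamma\nu\rceil}$. Then (10) holds again, and $J=2\nu\le J(n)$ for large $\nu$. The ratio (9) is $K/\nu^{O(1)}$, which eventually exceeds every constant multiple of $K^{1-\varepsilon}$. The same contradiction follows.

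*Additional modes.* For $R>2$, append $R-2$ modes of latent dimension 1, each with $J^2$ mandatory rows, and increase the budget accordingly. This multiplies all scores by the same number. Inequality (8) still holds, so the ratio (9) is unchanged. □
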